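# Sharp Limits of Allan Variance Techniques for Inertial Sensor Calibration under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-matching calibration fits a function of the empirical Allan Variance (AV) to its model counterpart. The Generalized Method of Wavelet Moments (GMWM), which fits the AV itself, has been recommended as the optimal choice. This paper studies how much any other use of the AV can gain. For the Gaussian sum of quantization noise, white noise, bias instability, random walk and drift, with averaging times up to a quarter of the record, we bound the Fisher information of the empirical AV in finite samples. On dyadic scales the GMWM is locally minimax, up to a universal constant, among all functions of the AV, provided that the drift is moderate and the effective sample size is at least of order $\log^2T$. This optimum can be far from what the signal allows. Suppose that $T$ samples are taken over a fixed duration and that the component of interest is the roughest one after quantization noise. The best relative errors from dyadic AVs are then $T^{-1/6}$, $T^{-1/10}$ and $T^{-1/14}$ for white noise, bias instability and random walk, against $T^{-1/4}$, $T^{-1/6}$ and $T^{-1/8}$ from the signal. With all averaging times, the GMWM with non-random weights reaches $T^{-1/4}$, $T^{-1/8}$ and $T^{-1/12}$ and no better, while an explicit nonlinear function of the AV recovers the two lost rates.

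**Index Terms:** Allan Variance, Wavelet Variance, Generalized Method of Wavelet Moments, Quantization Noise, Fisher Information, Minimax Lower Bound

## I. Introduction

The stochastic error of an inertial sensor is commonly calibrated through its Allan Variance (AV), which is a multiple of the Haar wavelet variance. The Generalized Method of Wavelet Moments (GMWM) [2] fits this quantity by weighted least squares, while the method of [3] fits its logarithm. Guerrier et al. [1] placed both in one class, indexed by the function applied to the AV. They showed that all optimally weighted members have the same asymptotic covariance, and they recommended the identity on grounds of computation and bias. That comparison holds the parameters and scales fixed as the sample grows. It leaves open whether a very different function could do better, and whether the best function is accurate compared with what the signal allows.

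Several earlier results bear on these questions. The weak rejection of quantization (white phase) noise by the AV motivated the modified and parabolic variances [4], [5], and a spectral case for dyadic averaging times is made in [6]. The closest quantitative work concerns a Brownian motion observed with noise. There, the two-scale estimator has error $T^{-1/6}$ [7], while multi-scale and kernel estimators reach $T^{-1/4}$ [8], [9], which is optimal [10]. The importance of end effects for such estimators is discussed in [9], and the information in the complete data is computed for related fractional models in [11]. These works study particular estimators or the complete data. To our knowledge, they give no sharp lower bound for arbitrary functions of a prescribed set of scales.

We obtain such a bound for the Gaussian version of the five-parameter model in [1, Lemma 1], with averaging times up to $T/4$. On dyadic scales it matches the error of the GMWM up to a universal constant, under explicit conditions on the drift and the effective sample size. On the complete set of averaging times, we show by construction that the identity can be polynomially suboptimal. Table I gives the resulting rates when the sampling frequency increases.

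**Table I.** Exponent $r$ of the best relative error $T^{-r}$ under Assumptions A and D (fixed duration, Gaussian quantization noise, no other component rougher than the one estimated). GMWM weights are non-random but may depend on the true parameters.

| Component | Dyadic AV, GMWM | Dyadic AV, any function | Complete AV, GMWM | Complete AV, any function | Differenced signal |
|---|---|---|---|---|---|
| White noise | 1/6 | 1/6 | 1/4 | 1/4 | 1/4 |
| Bias instability | 1/10 | 1/10 | 1/8 | 1/6 | 1/6 |
| Random walk | 1/14 | 1/14 | 1/12 | 1/8 | 1/8 |

The last column follows the pattern known from [10], [11], and the upper bounds in the first row are analogues of [7], [8]. The main contributions are the lower bounds for AV-based estimators, their finite-sample sharpness and the nonlinear construction.

Sec. II collects the notation. Sec. III proves the finite-sample bounds, Sec. IV gives the construction and derives Table I, and Sec. V concludes.

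## II. Notational Convention

*Conventions*

| Symbol | Meaning |
|---|---|
| $\lesssim$, $\asymp$ | inequality, and two-sided inequality, up to constants (universal in Sec. III) |
| $\int f$ | $(2\pi)^{-1}\int_{-\pi}^{\pi}f(\lambda)\,d\lambda$ |
| $\widehat p(\lambda)$ | $\sum_tp_te^{it\lambda}$, for a sequence $p$ |
| $\Sigma(f)$ | Toeplitz matrix of size $T+1$ with spectral density $f$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_S$, $\lVert\cdot\rVert_F$ | Euclidean, spectral and Frobenius norms |

*Important Notations*

| Symbol | Meaning |
|---|---|
| $\vartheta_0,\vartheta_2,\vartheta_3,\vartheta_4$ | levels $Q^2,\sigma^2,B^2,\gamma^2$ of quantization noise, white noise, bias instability and random walk |
| $\theta$ | $(\vartheta_0,\vartheta_2,\vartheta_3,\vartheta_4,\omega^2)$, where $\omega\ge0$ is the drift |
| $a\in\{2,3,4\}$ | index of the level to be estimated |
| $H(x)$, $G(x)$ | $\sigma^2x^2+B^2x^3+\gamma^2x^4$ and $Q^2+H(x)$ |
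| $\mathcal M$, $K$ | set of averaging times and its size |
| $T_m$, $h_m(\lambda)$ | $T+1-2m$ and $16\sin^4(m\lambda/2)$ |

We use three standard facts about a standard Gaussian vector $\xi$ of any dimension [12], [13].

- **(G1)** For finite $p\ge1$, the $L^p$ norms of a polynomial in $\xi$ of bounded degree are comparable.
- **(G2)** We have $\operatorname{var}F(\xi)\le\mathbb E\|\nabla F\|^2$. If $F$ is $1$-Lipschitz, then $\mathbb P(F>\mathbb EF+z)\le e^{-z^2/2}$.
- **(G3)** Let $F$ and the vector field $v$ be smooth with polynomially bounded derivatives. Then $\delta(v):=\xi^\top v-\operatorname{div}v$ satisfies $\mathbb E[\delta(v)F]=\mathbb E[v^\top\nabla F]$ and $\mathbb E\delta(v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2$.

## III. Information Carried by the Allan Variance

Let $X_t=Z_t-Z_{t-1}$, $t=1,\dots,T$, be the error signal. Define $(D_mz)_t:=z_t-2z_{t+m}+z_{t+2m}$ for $0\le t<T_m$, and $A_m:=D_m^\top D_m$. The overlapping AV estimator is

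$$\hat\nu_m:=\frac{Y_m}{2m^2T_m},\qquad Y_m:=Z^\top A_mZ .$$

**Assumption A (Model):** *Up to an unknown affine function of $t$, we have $Z_t=\omega t^2/2+Q\varepsilon_t+S_t$. The $\varepsilon_t$ are independent standard normal variables, and $S$ is an independent centered Gaussian process. For every finite sequence $p$ with $\sum p_t=\sum tp_t=0$,*

$$\operatorname{var}(p^\top Z)=\int|\widehat p|^2g,\qquad g:=Q^2+\sum_{b=2}^4\vartheta_bg_b,\qquad g_b(\lambda):=\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-b}.$$

*All levels are nonnegative and $\vartheta_a>0$.*

These are the sampled power-law noises. Their generalized covariances [14] are

$$c_2(t)=-|t|/2,\qquad c_3(t)=t^2\log|t|/(2\pi),\qquad c_4(t)=|t|^3/12 .$$

The Fourier transform of $c_b$ equals $|\lambda|^{-b}$ away from zero, and $\int|\widehat p|^2g_b=\sum_{s,t}p_sp_tc_b(s-t)$ for $p$ as above. Therefore

$$\mathbb E\hat\nu_m=\frac{3Q^2}{m^2}+\frac{\sigma^2}{m}+\frac{2\log2}{\pi}B^2+\frac{\gamma^2m}{3}+\frac{\omega^2m^2}{2},\tag{1}$$

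which is the formula of [1, Lemma 1] with $m$ in place of $2^j$. With $x=\pi/|\lambda|\ge1$, we have $g_b\asymp x^b$ and $g\asymp G(x)$.

**Assumption B (Grid):** *The set $\mathcal M$ consists of $K$ integers in $[1,T/4]$, with at most $k$ in each octave $[2^j,2^{j+1})$, where $1\le k\le K$.*

The *dyadic* grid consists of all powers of two in $[1,T/4]$, so $k=1$ and $K\le\log_2T$. When $T$ is a power of two, it contains every Haar filter shorter than $T$. The *complete* grid consists of all integers in $[1,T/4]$, and we take $k=K$.

Write (1) as $\mathbb E\hat\nu=\mathbf X\theta$. By the GMWM we mean the closed form $(\mathbf X^\top\Omega\mathbf X)^{-1}\mathbf X^\top\Omega\hat\nu$ of [1], with non-random $\Omega$. It is linear in $\hat\nu$ and unbiased.

We compare three amounts of information. Let $U=(X_{t+1}-X_t)_{t<T}$ be the differenced signal, which discards only the unknown constant bias. For an even function $q$ with $q/g$ bounded, let $s_q$ be the score of $U$ along $g+tq$ at $t=0$. Define

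$$\mathcal I^{\rm raw}(q):=\mathbb Es_q^2,\qquad \mathcal I^{\rm AV}(q):=\mathbb E\big(\mathbb E[s_q\mid Y]\big)^2,\qquad \mathcal I^{\rm lin}(q):=\sup_{w\ne0}\frac{(\mathbb E[s_q\,w^\top Y])^2}{\operatorname{var}(w^\top Y)}.$$

Their square roots are seminorms in $q$, and $\mathcal I^{\rm lin}\le\mathcal I^{\rm AV}\le\mathcal I^{\rm raw}$. Their values at $q=\vartheta_ag_a$, denoted $I_a^{\rm raw}$, $I_a^{\rm AV}$ and $I_a^{\rm lin}$, measure information about $\log\vartheta_a$. By the Cauchy–Schwarz inequality, every GMWM estimator satisfies

$$\operatorname{var}(\hat\vartheta_a)\ge\vartheta_a^2/I_a^{\rm lin}.\tag{2}$$

All our bounds are expressed through the *effective sample size*

$$N_a[\psi]:=\max_{x\ge1}\ \frac Tx\left(\frac{\vartheta_ax^a}{G(x)+Q^2\psi(x)}\right)^2,\qquad \psi_k(x):=\sqrt{\frac xk+\frac{x^2}T}.\tag{3}$$

Here $T/x$ counts the blocks of length $x$ in the record. The function $\psi_k$ inflates the quantization noise. Its first term comes from the spacing of the grid and its second from the ends of the record.

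**Theorem 1:** *Under Assumptions A and B,*

$$\text{(i) }\ I_a^{\rm raw}\lesssim N_a[0],\qquad\text{(ii) }\ I_a^{\rm lin}\lesssim N_a[\psi_k],\qquad\text{(iii) }\ I_a^{\rm AV}\lesssim N_a[\psi_k]+K^2/k .$$

The proof splits $g_a$ into two parts. One is hard to detect even from the signal, and the other barely changes the expected AV. We need four lemmas.

**Lemma 1:** *Let $\ell\ge1$ and $|q|\lesssim x^a\min(1,x/\ell)^4$, where $x=\pi/|\lambda|$. Then*

$$\mathcal I^{\rm raw}(q)\lesssim T\sup_{x\ge\ell}\frac{x^{2a-1}}{G(x)^2}.$$

*Proof:* The spectral density of $U$ is $f=h_1g$. Let $(P_i)$ be an orthonormal basis, in $L^2(f)$, of the polynomials in $e^{i\lambda}$ of degree at most $T-2$. The Gaussian information formula and Bessel's inequality give

$$2\mathcal I^{\rm raw}(q)=\sum_{i,j}\Big|\int\frac qgP_i\overline{P_j}f\Big|^2\le\int\Big(\frac qg\Big)^2f\sum_i|P_i|^2 .$$

We have $f\asymp\sum_b\vartheta_b|1-e^{i\lambda}|^{4-b}$, with $b\in\{0,2,3,4\}$. If $P$ has degree at most $T-2$, then $P^2(1-e^{i\lambda})^{4-b}$ has degree at most $2T$, so its supremum is at most $2T+1$ times its $L^1$ norm. Hence $|P|^2f\lesssim T\int|P|^2f$ pointwise. Maximizing over $P$ gives $f\sum_i|P_i|^2\lesssim T$, and therefore

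$$\mathcal I^{\rm raw}(q)\lesssim T\int_1^\infty\frac{x^{2a-1}\min(1,x/\ell)^8}{G(x)^2}\,\frac{dx}x .$$

Since $G(x)\ge(x/\ell)^4G(\ell)$ for $x\le\ell$, the integral over $[1,\ell]$ is at most $\ell^{2a-1}/G(\ell)^2$. The range $[\ell,\infty)$ splits into at most four intervals on each of which one term of $G$ is largest. There, $x^{2a-1}/G(x)^2$ is comparable to a multiple of an odd power of $x$, so its integral against $dx/x$ is bounded by a constant times its supremum. ∎

For $w\in\mathbb R^{\mathcal M}$, let $A_w:=\sum_mw_mA_m$. When $m\le T/4$ and $0\le u\le T/2$,

$$(A_mz)_u=(D_mz)_u-2\cdot\mathbf 1_{\{m\le u\}}(D_mz)_{u-m}+\mathbf 1_{\{2m\le u\}}(D_mz)_{u-2m}.\tag{4}$$

The other rows follow from the symmetry $u\mapsto T-u$. The diagonal entry in (4) is $1+4\cdot\mathbf 1_{\{m\le u\}}+\mathbf 1_{\{2m\le u\}}$.

**Lemma 2:** *We have $\|A_w\|_S\le16\sqrt K\|w\|$ and $\|A_w\|_F\ge\sqrt T\|w\|$. Moreover, for every function $F$ on $\{0,\dots,M\}$ with $F(0)=0$, where $M=\lfloor T/4\rfloor$,*

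$$\Big(\sum_mw_mF(m)\Big)^2\lesssim\|A_w\|_F^2\sum_{u<M}\big(F(u+1)-F(u)\big)^2.\tag{5}$$

*Proof:* The first bound follows from $\|A_m\|_S\le16$.

Above the diagonal, $A_m$ is supported on two superdiagonals. The $m$th has squared norm at least $8T_m$, and the $2m$th has squared norm $T_m$. Distinct superdiagonals are orthogonal, so by the triangle inequality the strictly upper part of $A_w$ has norm at least $(\sqrt8-1)(\sum_mw_m^2T_m)^{1/2}$. As $T_m\ge T/2$, the second bound follows.

For (5), let $W(u):=\sum_{m\le u}w_m+\frac15\sum_mw_m$. For $0\le u<2M$, the diagonal of $A_w$ equals $4W(u)+W(\lfloor u/2\rfloor)$. Hence

$$\|A_w\|_F\ge(4-\sqrt2)\Big(\sum_{u<2M}W(u)^2\Big)^{1/2}.$$

Extend $F$ by $F(M+j):=F(M-j)$, so that $F(2M)=0$. Summation by parts gives $\sum_mw_mF(m)=-\sum_{u<2M}W(u)(F(u+1)-F(u))$. The Cauchy–Schwarz inequality now yields (5). ∎

**Lemma 3:** *For every $\ell\ge1$ we can write $g_a=q_1+q_2$, where $q_1$ satisfies the condition of Lemma 1, $|q_2|\lesssim\min(x,\ell)^a$, and*

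$$\big(\operatorname{tr}A_w\Sigma(q_2)\big)^2\lesssim\frac{T\ell^{2a-1}}{\psi_k(\ell)^2}\|A_w\|_F^2\qquad\text{for all }w.\tag{6}$$

*Proof:* Fix a smooth even function $\chi$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\phi$ be the Fourier transform of $c_a\chi$, which is bounded. The function $c_a(1-\chi)$ has an integrable eighth derivative, so $\big||y|^{-a}-\phi(y)\big|\lesssim|y|^{-8}$. Consequently,

$$|\phi(y)|\lesssim\min(1,|y|^{-a}),\qquad\big||y|^{-a}-\phi(y)\big|\lesssim|y|^{-a}\min(1,|y|^{-4}).$$

Put $r(t):=\ell^{a-1}(c_a\chi)(t/\ell)$. By Poisson summation,

$$q_2(\lambda):=\sum_{t\in\mathbb Z}r(t)e^{it\lambda}=\ell^a\sum_j\phi\big(\ell(\lambda+2\pi j)\big).$$

The pointwise bounds on $q_2$ and $q_1:=g_a-q_2$ follow term by term.

The function $r$ vanishes at zero and outside $(-\ell,\ell)$, and its Lipschitz constant is $\lesssim\ell^{a-2}$. Set

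$$F(m):=T_m\big(2r(2m)-8r(m)\big),$$

which equals $\operatorname{tr}A_m\Sigma(q_2)$ and vanishes for $m\ge\ell$. Since $|F(m)|\lesssim T\ell^{a-2}m$, Assumption B gives $\sum_{m\in\mathcal M}F(m)^2\lesssim T^2k\ell^{2a-2}$. The increments of $F$ are $\lesssim T\ell^{a-2}$, so their squares sum to $\lesssim T^2\ell^{2a-3}$. By Lemma 2, the left side of (6) is

$$\lesssim\min\big(Tk\ell^{2a-2},\,T^2\ell^{2a-3}\big)\|A_w\|_F^2,$$

which proves (6). ∎

The next lemma limits what a nonlinear function can extract from $K$ quadratic forms. Bounding Fisher information through Gaussian integration by parts is a known technique [15], [16], and the net argument is the usual one for smallest singular values [17]. Here we need the dependence on $K$ to be explicit and the bound to be uniform in the linear terms.

**Lemma 4:** *Let $y_j=\frac12\xi^\top M_j\xi+b_j^\top\xi$, $j=1,\dots,K$, with $M_j$ symmetric. Write $M_w=\sum_jw_jM_j$ and $b_w=\sum_jw_jb_j$. Suppose that $\|M_w\|_F^2\ge24K\|M_w\|_S^2>0$ for all $w\ne0$. If $s=\xi^\top\Delta\xi-\operatorname{tr}\Delta$ with $\Delta$ symmetric, then*

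$$\mathbb E\big(\mathbb E[s\mid y]\big)^2\lesssim\sup_{w\ne0}\frac{(\operatorname{tr}M_w\Delta)^2}{\|M_w\|_F^2}+K\|\Delta\|_S^2.\tag{7}$$

*Proof:* After an invertible linear transformation of $y$, we may assume $\|M_w\|_F^2+\|b_w\|^2=\|w\|^2$. Let $J$ be the random matrix with $Jw=M_w\xi+b_w$, and let $1/\kappa$ be its smallest singular value. We first show that $\mathbb E\kappa^8\lesssim1$.

Fix a unit vector $w$. Let $\beta_i$ be the eigenvalues of $M_w$, let $\beta=\max|\beta_i|$, and let $\alpha_i$ be the coordinates of $b_w$ in an eigenbasis. Then

$$\mathbb Ee^{-t\|Jw\|^2/2}=\prod_i(1+t\beta_i^2)^{-1/2}\exp\Big(-\frac{t\alpha_i^2}{2(1+t\beta_i^2)}\Big).$$

Take $0<u\le1$ and $t=24K/u^2$.

- If $t\beta^2\ge1/u$, concavity gives $\log(1+t\beta_i^2)\ge(\beta_i/\beta)^2\log(1/u)$, so the product is at most $u^{12K}$.
- Otherwise $1+t\beta_i^2\le2/u$ for all $i$. The inequality $\log(1+z)\ge z/(1+z)$ then bounds the product by $e^{-tu/4}=e^{-6K/u}\le u^{12K}$.

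By Markov's inequality, $\mathbb P(\|Jw\|\le u)\le(eu)^{12K}$. This bound is trivially true for $u>1$.

By (G2) and a $\frac12$-net of the sphere, $\mathbb P(\|J\|_S>2+2z)\le5^Ke^{-12Kz^2}$, so $\mathbb E\|J\|_S^{10}\lesssim1$. For $u\le1$, a $u^2$-net gives

$$\mathbb P(1/\kappa\le u)\le\mathbb P(\|J\|_S>1/u)+\big(3u^{-2}(2eu)^{12}\big)^K.$$

As the left side is also at most one, it is $\lesssim u^{10}$. Thus $\mathbb E\kappa^8\lesssim1$.

Next, for $\eta>0$, define $\zeta:=J^\top\Delta\xi$, $R:=(J^\top J+\eta I)^{-1}$ and $v:=JR\zeta$. Differentiating in $\xi$, we obtain

$$\nabla v=(I-JRJ^\top)M_{R\zeta}+JRP+JRJ^\top\Delta,$$

where the $j$th row of $P$ is $(M_j(\Delta\xi-v))^\top$. The matrix $JRJ^\top$ has rank at most $K$ and lies between $0$ and $I$. Also, $\|R\|_S\le\kappa^2$, $\|JR\|_S\le\kappa$ and $\sum_j\|M_j\|_S^2\le1$. Hence $\|v\|\le\kappa\|\zeta\|$ and

$$\|\nabla v\|_F\le2\kappa^2\|\zeta\|+\kappa\Big(\sum_j\|M_j\Delta\xi\|^2\Big)^{1/2}+\sqrt K\|\Delta\|_S .$$

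We have $\mathbb E\zeta_j^2\le(\operatorname{tr}M_j\Delta)^2+2\|\Delta\|_S^2$ and $\mathbb E\|M_j\Delta\xi\|^2\le\|\Delta\|_S^2$. The Cauchy–Schwarz inequality, (G1) and (G3) give, uniformly in $\eta$,

$$\mathbb E\delta(v)^2\lesssim\sum_j(\operatorname{tr}M_j\Delta)^2+K\|\Delta\|_S^2 .$$

The sum equals $\sup_{\|w\|=1}(\operatorname{tr}M_w\Delta)^2$, which is at most the supremum in (7).

Finally, $s=\delta(\Delta\xi)$, while $\|J^\top v\|\le\|\zeta\|$ and $J^\top v\to\zeta$ almost surely as $\eta\to0$. For smooth compactly supported $\varphi$, (G3) yields

$$\mathbb E[s\varphi(y)]=\mathbb E[\zeta^\top\nabla\varphi(y)]=\lim_{\eta\to0}\mathbb E[\delta(v)\varphi(y)].$$

Such $\varphi$ are dense in $L^2$ of the law of $y$, so (7) follows by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1:* Part (i) is Lemma 1 with $\ell=1$. It implies the other parts if $Q=0$, so let $Q>0$. For (ii), take $\psi=\psi_k$. For (iii), take

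$$\psi(x):=\min\Big(\sqrt{x/k},\ \frac{\sqrt T}{160K}\Big).$$

In both cases $\psi$ is nondecreasing and $H/\psi$ increases from zero to infinity. Let $\ell>0$ solve $H(\ell)=Q^2\psi(\ell)$, so that $Q^2\psi(x)\le H(x)$ for $x\ge\ell$.

If $\psi(\ell)\le2$, then $Q^2\psi\le2G$ everywhere, and (i) gives $I_a^{\rm raw}\lesssim N_a[\psi]$.

Suppose instead that $\psi(\ell)>2$. Then $\ell>1$ and $G(\ell)\le2Q^2\psi(\ell)$. Apply Lemma 3 at this $\ell$. Lemma 1 and (6), with $\psi_k\ge\psi$, give

$$\vartheta_a^2\,\mathcal I^{\rm raw}(q_1)\lesssim N_a[\psi],\qquad\vartheta_a^2\sup_{w\ne0}\frac{(\operatorname{tr}A_w\Sigma(q_2))^2}{Q^4\|A_w\|_F^2}\lesssim N_a[\psi].\tag{8}$$

Conditioning on $S$ shows that $\operatorname{var}(w^\top Y)\ge2Q^4\|A_w\|_F^2$. Thus (8) and the triangle inequality prove (ii).

For (iii), let $g':=\min(g,G(\ell))$ and $\Sigma:=\Sigma(g')$. Represent $Z$ as $\mu+\Sigma^{1/2}\xi$, where $\mu$ is independent of $\xi$ and carries the drift and the spectrum $g-g'$. Perturbing $g'$ by $tq_2$ has the same effect on $Y$ as perturbing $g$. The score of this perturbation is the variable $s$ of Lemma 4, with

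$$\Delta=\tfrac12\Sigma^{-1/2}\Sigma(q_2)\Sigma^{-1/2},\qquad\|\Delta\|_S\le\sup|q_2|/g'\lesssim1/\vartheta_a .$$

By Jensen's inequality, $\mathcal I^{\rm AV}(q_2)\le\mathbb E(\mathbb E[s\mid Y,\mu])^2$.

Given $\mu$, the vector $Y$ has the form of Lemma 4 up to a shift, with $M_w=2\Sigma^{1/2}A_w\Sigma^{1/2}$. The eigenvalues of $\Sigma$ lie between $Q^2$ and $G(\ell)\le Q^2\sqrt T/(80K)$. Hence $\|M_w\|_F\ge2Q^2\|A_w\|_F$ and, by Lemma 2,

$$\frac{\|M_w\|_F^2}{\|M_w\|_S^2}\ge\frac{Q^4T}{256K\,G(\ell)^2}\ge25K .$$

Since $\operatorname{tr}M_w\Delta=\operatorname{tr}A_w\Sigma(q_2)$, Lemma 4 and (8) give $I_a^{\rm AV}\lesssim N_a[\psi]+K$. As seen above, this bound also holds when $\psi(\ell)\le2$.

It remains to compare $N_a[\psi]$ with $N_a[\psi_k]$. If $\psi(x)=\sqrt{x/k}$, then $x\le Tk/K^2\le T/k$, so $\psi_k(x)\le\sqrt2\,\psi(x)$. For all other $x$ we have $T/x\lesssim K^2/k$, and the ratio in (3) is at most one. Therefore $N_a[\psi]+K\lesssim N_a[\psi_k]+K^2/k$. ∎

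We now show that the GMWM attains (ii) when the grid has no gaps, even though it estimates all five parameters.

**Assumption C (Coverage):** *Each octave $[2^j,2^{j+1})\subset[1,T/4]$ contains at least $\min(k,2^j)$ elements of $\mathcal M$.*

Both the dyadic and the complete grid satisfy this assumption.

**Theorem 2:** *Let Assumptions A to C hold at $\theta_0$. At this value, suppose that $N:=N_a[\psi_k]\ge2^{11}$ and that $\omega^2x_*^5\le G(x_*)$ for a maximizer $x_*$ in (3). Then the GMWM with $\Omega=\operatorname{cov}_{\theta_0}(\hat\nu)^{-1}$ satisfies*

$$\mathbb E_\theta(\hat\vartheta_a/\vartheta_a-1)^2\lesssim1/N$$

*for all $\theta$ with $\theta_0\le\theta\le2\theta_0$ coordinatewise.*

*Proof:* The variance of a quadratic form in $U$ is monotone in $\operatorname{cov}(U)$ and $\omega^2$, and doubling both multiplies it by four. By the Gauss–Markov theorem, it is therefore enough to find one linear unbiased estimator with the required variance at $\theta_0$.

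Let $m_0$ be the power of two with $m_0\le x_*<2m_0$. Since $x_*\le T/N$, the five octaves $[4^im_0,2\cdot4^im_0)$, $i=0,\dots,4$, lie in $[1,T/4]$. Average $Y_m/T_m$ over the elements of $\mathcal M$ in each of them.

By (1), $\mathbb EY_m/T_m$ is a quartic in $m$ whose coefficient of $m^{a-1}$ is a fixed multiple of $\vartheta_a$. The matrix of octave averages of $(m/m_0)^b$, $b=0,\dots,4$, has bounded entries. Its determinant is an average of Vandermonde determinants, each at least one. Inverting it gives an unbiased estimator $\sum_mw_mY_m/T_m=:Z^\top AZ$ with

$$\sum_mw_m=0,\qquad\sum_m|w_m|\lesssim m_0^{1-a},\qquad\|w\|^2\lesssim\frac{m_0^{2-2a}}{\min(k,m_0)} .$$

Each superdiagonal of $A$ involves at most two weights, so the off-diagonal part has squared norm $\lesssim\|w\|^2/T$. The diagonal entries are $O(m_0^{1-a}/T)$. Outside $O(m_0)$ positions they equal $6\sum_mw_m(1/T_m-1/T)=O(m_0^{2-a}/T^2)$. Thus

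$$\operatorname{var}(Q^2\varepsilon^\top A\varepsilon)\lesssim\frac{m_0^{1-2a}}T\,Q^4\big(1+\psi_k(m_0)^2\big).$$

For the other terms we work scale by scale. From $h_m(g-Q^2)\lesssim H(m)\min(1,x/m)^2$ we obtain

$$\operatorname{var}(S^\top A_mS)\le2T\int h_m^2(g-Q^2)^2\lesssim TH(m)^2/m,$$

$$\operatorname{var}(Q\varepsilon^\top A_mS)\le16Q^2\,\mathbb E\|D_mS\|^2\lesssim TQ^2H(m)/m .$$

The random drift term $2\omega m^2\sum_t(D_m(Q\varepsilon+S))_t$ has variance $\lesssim T\omega^2m^4G(m)$. For $m\asymp m_0$, all three bounds are $\lesssim TG(m_0)^2/m_0$. Adding standard deviations gives

$$\operatorname{var}(Z^\top AZ)\lesssim\frac{m_0^{1-2a}}T\big(G(m_0)+Q^2\psi_k(m_0)\big)^2\asymp\frac{\vartheta_a^2}N .\qquad∎$$

**Corollary 1:** *Let Assumptions A and B hold at $\theta_0$, and let $N=N_a[\psi_k]$ at this value. There is a universal $c>0$ such that every measurable function $\tilde\vartheta$ of $\hat\nu$ satisfies*

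$$\sup_{\theta_0\le\theta\le2\theta_0}\mathbb P_\theta\Big(|\tilde\vartheta/\vartheta_a-1|\ge c\,(N+K^2/k)^{-1/2}\Big)\ge\frac14 .$$

*In particular, if the conditions of Theorem 2 hold and $N\ge K^2/k$, its GMWM estimator is minimax for relative squared error on this set, up to a universal factor, among all functions of $\hat\nu$.*

*Proof:* Let $\theta_1$ be obtained from $\theta_0$ by multiplying $\vartheta_a$ by $1+\eta$, with $\eta\le1$. Between these two points $N_a[\psi_k]\le4N$. For an event $E$ determined by $\hat\nu$, the derivative of $\mathbb P(E)$ in $\log\vartheta_a$ is at most $(I_a^{\rm AV})^{1/2}$ in absolute value. By Theorem 1, the two laws of $\hat\nu$ are within $\frac12$ in total variation when $\eta$ is a small multiple of $(N+K^2/k)^{-1/2}$. Under at least one of them, $\tilde\vartheta$ then errs by half the separation or more with probability at least $\frac14$. ∎

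**Remark A:** On the dyadic grid, $N\ge K^2/k$ holds as soon as $N\ge\log_2^2T$. The corollary covers every transformation in [1] as well as data-dependent weights. If $Q^2\le\sigma^2+B^2+\gamma^2$, then $N_a[\psi_1]\asymp N_a[0]$. Under the conditions of Theorem 2, only quantization noise can therefore cost the GMWM more than a constant factor.

## IV. High-Frequency Sampling Results

We now sample a record of fixed duration at an increasing frequency.

**Assumption D (Fixed Duration):** *We have $\vartheta_b=\bar\vartheta_bT^{1-b}$ for $b=2,3,4$, and $\omega=\bar\omega T^{-2}$. The values $Q$ and $\bar\vartheta_a$ range over fixed nondegenerate compact intervals in $(0,\infty)$. We have $\bar\vartheta_b=0$ for $2\le b<a$, and the remaining barred parameters are bounded.*

From here on, constants may depend on these ranges, and orders in probability are uniform over them. For $y=x/T\le1$ we have $H(x)\asymp Ty^a$, while values $x>T$ contribute at most one to (3). Hence

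$$\frac1{N_a[\psi_k]}\asymp\min_{1/T\le y\le1}\Big(y+\frac{y^{1-2a}}{T^2}+\frac{y^{2-2a}}{kT}+\frac{y^{3-2a}}T\Big).$$

For $N_a[0]$ the last two terms are absent. Balancing $y$ against each of the other terms gives

$$N_a[0]\asymp T^{1/a},\qquad N_a[\psi_k]\asymp\min\big((kT)^{1/(2a-1)},\,T^{1/(2a-2)}\big).\tag{9}$$

For $a\in\{3,4\}$, no grid therefore allows the GMWM to reach the order $N_a[0]$. The following construction does reach it. It uses the *roughness* of the empirical AV curve at long averaging times, measured by quadratic variations in the sense of [18].

For an integer $d\ge1$, let $w$ be the sequence equal to $(-1)^j\binom{20}j/d$ on $[jd,(j+1)d)$ for $j=0,\dots,20$, and to zero elsewhere. Let $W(u):=\sum_{m\le u}w_m$ and

$$r_d:=\frac1{6\|W\|^2}\int\Big(4|\widehat W(\lambda)|^2+|1+e^{i\lambda}|^2|\widehat W(2\lambda)|^2\Big)g_a .$$

The sequence $W$ is bounded, is supported in $[0,21d)$ and has $\|W\|^2\asymp d$. Moreover,

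$$|\widehat w(\lambda)|\le|d\lambda|^{20},\qquad|\widehat W(\lambda)|=\frac{|1-e^{id\lambda}|^{21}}{d\,|1-e^{i\lambda}|^2}\le d\,|d\lambda|^{19}.\tag{10}$$

Splitting the integral at $|\lambda|=1/d$ gives $r_d\lesssim d^a$, and the interval $[1/d,2/d]$ gives the reverse bound. We can thus fix a universal integer $\rho$ such that $r_{\rho d}\ge2r_d$ for all $d$.

Put $n:=T^{1/a}$, $d_1:=\lceil T/n\rceil$ and $d_2:=\rho d_1$. Choose $L\asymp n$ integers $m_i$ such that the windows $[m_i,m_i+21d_2)$ are disjoint subsets of $[T/6,T/5]$. With $\hat Q^2:=\hat\nu_1/3$ and $d\in\{d_1,d_2\}$, define

$$V_i:=\sum_mw_{m-m_i}Y_m,\qquad R_d:=\frac{\sum_{i=1}^LV_i^2}{24L\|W\|^2}-3\hat Q^4,$$

$$\tilde\vartheta_a:=\hat Q^2\,\frac{R_{d_2}-R_{d_1}}{r_{d_2}R_{d_1}-r_{d_1}R_{d_2}}.\tag{11}$$

This is a function of the AV on the complete grid and involves no unknown parameter.

**Theorem 3:** *Under Assumptions A and D, with $a\in\{3,4\}$, we have $\tilde\vartheta_a/\vartheta_a-1=\mathcal O_{\rm p}(T^{-1/(2a)})$.*

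The mechanism lies in the indicators of (4). Because of them, $V_i$ contains local linear measurements of the signal, multiplied by random amplitudes that vary slowly with $i$. The quantization noise is multiplied by the same amplitudes, so they cancel in (11).

*Proof:* Fix $d\in\{d_1,d_2\}$. We have $d\asymp T/n\asymp n^{a-1}$, $\vartheta_ad^a\asymp1$ and $g\lesssim1+|d\lambda|^{-4}$.

*Step 1: Pulses.* Let $W_i(u):=W(u-m_i)$. We call the $4L$ sequences

$$W_i(u),\quad W_i(u/2),\quad W_i(T-u),\quad W_i((T-u)/2)$$

*pulses*. They are supported on disjoint intervals of length $O(d)$, and the four pulses with the same $i$ are at least $T/10$ apart. Each pulse annihilates cubic polynomials. Its double cumulative sum is therefore supported on the same interval and is $O(d^2)$. By Parseval's identity, a combination $z$ of pulses with coefficients $t_j$ satisfies

$$\int|\widehat z|^2g\lesssim d\sum_jt_j^2.\tag{12}$$

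Let $A:=\sum_mw_{m-m_i}A_m$, so that $V_i=Z^\top AZ$, and let $e_i$ be the diagonal of $A$. By (4), $e_i(u)=4W_i(u)+W_i(u/2)$ for $u\le T/2$, and $e_i$ is symmetric about $T/2$. Define $p_i(u):=W_i(u/2)-2W_i(u)$ and $\bar p_i(u):=p_i(T-u)$. Then

$$\|e_i\|^2=36\|W\|^2,\qquad\|p_i\|^2=6\|W\|^2 .$$

*Step 2: Separating frequencies.* Put $\tau:=n^{-1/6}$ and $\lambda_c:=\tau/d_1$. Up to an affine function, write

$$Z=\mu+Z',\qquad Z'=Q\varepsilon+S',$$

with $\mu$, $\varepsilon$ and $S'$ independent. Here $S'$ is stationary with spectral density $(g-Q^2)\mathbf 1_{\{|\lambda|>\lambda_c\}}$. The process $\mu$ is smooth on the real line, with $\mu(0)=\mu'(0)=0$, and $\mu''$ is stationary with mean $\omega$ and spectral density $\lambda^4(g-Q^2)\mathbf 1_{\{|\lambda|\le\lambda_c\}}$.

The spectral density $g'$ of $Z'$ satisfies $g'\le g$ and $g'\lesssim\tau^{-a}$, and $\operatorname{var}S'_t\lesssim\tau^{-a}/d$. Integrating the bound $g-Q^2\lesssim T^{-2}|\lambda|^{-3}+T^{-3}\lambda^{-4}$ gives, for $|t|\le2T$ and $0\le j\le20$,

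$$\mathbb E\mu'(t)^2\lesssim T^{-2}\log T,\qquad\mathbb E\mu^{(j)}(t)^2\lesssim\lambda_c^{2j}\log T.\tag{13}$$

For the first bound, the squared transfer function of $\mu'(t)$ is at most $\lambda^2\min(4,\lambda^2t^2)$. The case $j=0$ follows by integrating $\mu'$.

The amplitudes $\alpha_i:=(D_{m_i}\mu)_0$ and $\beta_i:=(D_{m_i}\mu)_{T-2m_i}$ are Gaussian with bounded means and with variances $\asymp1$. The upper bound follows from (1), and the lower bound from the frequencies in $[1/T,2/T]$. They do not depend on the choice of $d$.

*Step 3: The main term.* Define

$$V_i^\circ:=Q^2\sum_ue_i(u)(\varepsilon_u^2-1)+2(\alpha_ip_i+\beta_i\bar p_i)^\top Z'.$$

We claim that

$$\mathbb E(V_i-V_i^\circ)^2\lesssim d/n.\tag{14}$$

Both variables are centered, since $\mathbb EY_m$ is a polynomial of degree five in $m$ and $w$ annihilates it. It therefore suffices to bound the variances of the four remainders below. We use

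$$n+\tau^{-2a}\lesssim n^{a-2}\asymp d/n .$$

We also use that $\sum_mw_mF(m)$ is a combination of twentieth unit differences of $F$, with nonnegative weights summing to $d^{20}$. Call a row of $A$ *exceptional* if its index lies in one of the four pulse intervals of index $i$. There are $O(d)$ such rows. In every other row, the indicators in (4) are constant over the window.

(a) *The term $\mu^\top A\mu$.* Write $\mu^\top A_m\mu=\sum_{t=0}^{T-2m}F(t,m)$, where $F(t,m)=(D_m\mu)_t^2$. By (13) and (G1), partial derivatives of $F$ of order $j\le20$ have $L^2$ norm $\lesssim\lambda_c^j\log T$. Each difference in $m$ either acts on the summand or produces two boundary terms. The twentieth difference thus has $L^2$ norm $\lesssim(T\lambda_c^{20}+\lambda_c^{19})\log T$. Since $T\lambda_c\gtrsim1$ and $T\le n^4$,

$$\mathbb E(\mu^\top A\mu)^2\lesssim T^2\tau^{40}\log^2T\lesssim d/n .$$

(b) *The cross term.* In a non-exceptional row, $(A\mu)_u$ is a bounded combination of the sums $\sum_mw_{m-m_i}\mu(u+jm)$ with $|j|\le2$. Its second moment is therefore $\lesssim\tau^{40}\log T$.

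In an exceptional row, one of the three terms of (4) is summed over only part of the window. In that term, replace the value of $D_m\mu$ by $\alpha_i$, or by $\beta_i$ if $u>T/2$. This moves the arguments of $\mu$ by $O(d)$, so by (13) the error has second moment $\lesssim n^{-2}\log T$. The result of the replacement is exactly $(\alpha_ip_i+\beta_i\bar p_i)(u)$. Hence

$$\mathbb E\|A\mu-\alpha_ip_i-\beta_i\bar p_i\|^2\lesssim(T\tau^{40}+dn^{-2})\log T\lesssim dn^{-2}\log T .$$

By independence, the inner product of this vector with $Z'$ has second moment $\lesssim\tau^{-a}dn^{-2}\log T\lesssim d/n$.

(c) *The diagonal part of $Z'^\top AZ'$.* The remainder is $\sum_ue_i(u)(2Q\varepsilon_uS'_u+S_u'^2)$. The sequence $e_i$ is bounded and has $O(d)$ nonzero entries, so the second moment is $\lesssim\tau^{-a}+\tau^{-2a}\lesssim d/n$.

(d) *The off-diagonal part.* Let $A^\circ$ be $A$ with its diagonal set to zero, and let $v_u$ be its rows. Then

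$$\operatorname{var}(Z'^\top A^\circ Z')\le2\|\Sigma(g')A^\circ\|_F^2\le2\sum_u\int|\widehat{v_u}|^2g'^2 .$$

All rows satisfy $\|v_u\|^2\lesssim1/d$, so the exceptional ones contribute $\lesssim\tau^{-2a}$ in total. Every other row satisfies $|\widehat{v_u}(\lambda)|\lesssim|\widehat w(\lambda)|+|\widehat w(2\lambda)|$. Using (10) for $|d\lambda|\le1$ and $g\lesssim1$ elsewhere, it contributes $\lesssim1/d$. The total is $\lesssim\tau^{-2a}+n\lesssim d/n$, which proves (14).

By (12), $\mathbb EV_i^{\circ2}\lesssim d$. Together with (14), this gives

$$\sum_iV_i^2=\sum_iV_i^{\circ2}+\mathcal O_{\rm p}(d\sqrt n).\tag{15}$$

*Step 4: Conditional mean.* Given $\mu$, the two parts of $V_i^\circ$ are uncorrelated, so

$$\mathbb E[V_i^{\circ2}\mid\mu]=72Q^4\|W\|^2+4\int|\alpha_i\widehat{p_i}+\beta_i\widehat{\bar p_i}|^2g'.$$

We replace $g'$ by $Q^2+\vartheta_ag_a$. By (10), the error from $|\lambda|\le\lambda_c$ is $\lesssim(\alpha_i^2+\beta_i^2)d\tau^{35}$. For $|\lambda|>\lambda_c$, the two densities differ only when $a=3$, and then by $\vartheta_4g_4\lesssim n^{-5/6}g$, to which (12) applies.

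Next, we drop the cross terms between different pulses. They vanish for the constant density $Q^2$. For $\vartheta_ag_a$, two pulses $z,z'$ contribute $\vartheta_a\sum_{u,v}z_uz'_vc_a(u-v)$. At their distance, $|c_a^{(4)}|\lesssim T^{a-5}$. As pulses annihilate cubics, Taylor's formula bounds the contribution by a multiple of $\vartheta_ad^6T^{a-5}\lesssim d/n$. We conclude that

$$\frac{\mathbb E[V_i^{\circ2}\mid\mu]}{24\|W\|^2}=3Q^4+(\alpha_i^2+\beta_i^2)\big(Q^2+\vartheta_ar_d+O(n^{-1/2})\big).\tag{16}$$

*Step 5: Concentration.* The gradient of $\sum_iV_i^{\circ2}$ in $S'$ is $z:=4\sum_iV_i^\circ(\alpha_ip_i+\beta_i\bar p_i)$. Its gradient in $\varepsilon$ has entries $Qz_u+4Q^2\sum_iV_i^\circ e_i(u)\varepsilon_u$. The $e_i$ have disjoint supports. By (G2), (12) and (G1),

$$\mathbb E\operatorname{var}\Big(\sum_iV_i^{\circ2}\,\Big|\,\mu\Big)\lesssim\sum_i\mathbb E\Big[V_i^{\circ2}\Big(d\alpha_i^2+d\beta_i^2+\sum_ue_i(u)^2\varepsilon_u^2\Big)\Big]\lesssim nd^2 .$$

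Combine this with (15), (16) and $\hat Q^2=Q^2+\mathcal O_{\rm p}(T^{-1/2})$. For both values of $d$ we obtain

$$R_d=\mathcal E\,(Q^2+\vartheta_ar_d)+\mathcal O_{\rm p}(n^{-1/2}),\qquad\mathcal E:=\frac1L\sum_i(\alpha_i^2+\beta_i^2).$$

If $\mathcal E\le\eta$, then at least half of the $\alpha_i^2$ are at most $2\eta$. Each such event has probability $\lesssim\sqrt\eta$, so Markov's inequality gives $1/\mathcal E=\mathcal O_{\rm p}(1)$.

Finally, $\vartheta_ar_{d_2}\asymp\vartheta_a(r_{d_2}-r_{d_1})\asymp1$. Up to relative errors $\mathcal O_{\rm p}(n^{-1/2})$, the numerator in (11) is thus $\mathcal E\vartheta_a(r_{d_2}-r_{d_1})$ and the denominator is $\mathcal EQ^2(r_{d_2}-r_{d_1})$. The result follows. ∎

We call $\epsilon_T$ the *best rate* of a class of estimators if one member has relative error $\mathcal O_{\rm p}(\epsilon_T)$ uniformly and none has relative error $o_{\rm p}(\epsilon_T)$ uniformly.

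**Corollary 2:** *Under Assumptions A and D, the best rates for $\vartheta_a$ are:*

1. *$T^{-1/(4a-2)}$ on the dyadic grid, both for the GMWM and for all functions of the AV;*
2. *$T^{-1/(4a-4)}$ for the GMWM on the complete grid;*
3. *$T^{-1/(2a)}$ for all functions of the AV on the complete grid, and for all functions of $U$.*

*Proof:* By (9), $N_a[\psi_k]\to\infty$, so $x_*=o(T)$ and $\omega^2x_*^5/G(x_*)\lesssim(x_*/T)^{5-a}\to0$. Theorem 2 therefore gives the GMWM upper bounds. By the monotonicity used in its proof, weights computed at the largest allowed parameters work uniformly. The upper bound in item 3 is Theorem 3 for $a\in\{3,4\}$ and item 2 for $a=2$.

The lower bound in item 1 follows from the two-point argument of Corollary 1 and (9), since $K^2/k\le\log_2^2T$. The same argument with Theorem 1(i) gives the lower bound in item 3. For item 2, (2) and Theorem 1(ii) bound the variance from below. The error is a Gaussian polynomial of degree two, so by (G1) and the Paley–Zygmund inequality it exceeds half its standard deviation with probability bounded away from zero. ∎

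**Remark B:** The proof of Theorem 2 uses only five octaves, and every grid satisfies Assumption B with $k=K$. Hence, under Assumptions A and D and for $5\le K\le T^{1/(2a-2)}$, the best rate over *all choices of at most $K$ fixed averaging times in $[1,T/4]$ and all estimators* is $(KT)^{-1/(4a-2)}$. For white noise this interpolates between the rates of [7] and [8], and shows that of order $\sqrt T$ averaging times are necessary to reach $T^{-1/4}$.

## V. Conclusions

On dyadic scales, the recommendation of [1] holds in a much stronger sense than was known. Under the conditions of Corollary 1, no function of the AV improves on the GMWM by more than a constant factor in local minimax risk. In the presence of quantization noise, however, this optimum can be polynomially worse than what the signal allows. Refining the grid closes the gap for white noise. For bias instability and random walk, the GMWM remains limited by the ends of the record, and the estimator (11) uses those same end effects to attain the optimal rate. None of this contradicts the theorems of [1], which hold the parameters and scales fixed.

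The results treat quantization noise as Gaussian, and the constants have not been optimized. Those of (11) are large, so it shows what is attainable and is not proposed for routine calibration. For $a\in\{3,4\}$, we have not determined the smallest number of averaging times with which some estimator reaches $T^{-1/(2a)}$.
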